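\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Quasi-Likelihood Estimation of Contagion GARCH-It\^o Models:
A Stochastic Regression Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main asymptotic theorem of
\citet{oh2021} for the contagion GARCH-It\^o model.
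With $n$ days and $m$ observations per day, the quasi-maximum likelihood
estimator converges at the rate $m^{-1/4}+n^{-1/2}$ without stationarity, and
it is asymptotically normal for stationary ergodic data when $n^2/m\to0$.
Specifically, we use an exact linear recursion for the fitting error to bound
the noise-free criterion from below by a quadratic on the whole parameter space.
A single expansion of the score then yields both conclusions.
The proof needs no preliminary consistency theorem and no moment theory for the
ratios of volatility derivatives to the volatility.
\end{abstract}

\section{Introduction}\label{sec-1}

The stock markets of China and the U.S. are never open at the same time, so each
receives the other's news overnight.
\citet{oh2021} built this feature into a jump-diffusion, the contagion
GARCH-It\^o model, and used it to study how volatility transmission changed
during the U.S.--China trade war.
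Their inference rests on their Theorem 2, which gives the convergence rate and
the limit distribution of a quasi-maximum likelihood estimator (QMLE) computed
from realized volatility measures.

For GARCH-type models, such theorems are usually proved in two stages.
One first proves consistency, and then expands the score and shows that the
Hessian converges near the true parameter
\citep{berkes2003,francq2004,straumann2006}.
Models with covariates are treated by \citet{han2014} and \citet{francq2019}.
In GARCH-It\^o models, the error of the realized measures must also be
controlled \citep{kim2016,song2021,chun2021}.
A recent network version is studied by \citet{song2026}, who assumes
stationarity and a nonsingular population Hessian.
The proof in \citet{oh2021} follows the two-stage scheme.
It bounds every moment of the ratios $\partial^jh/h$, $j\le3$, for both the
latent and the estimated GARCH volatility $h$.
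It then obtains consistency from uniform convergence of the likelihood, and it
refers to \citet{kim2016} for the convergence and positivity of the Hessian.

This paper treats the model as a stochastic regression.
The difference between the fitted and the true GARCH volatility solves a
first-order linear recursion whose input is $(\theta-\theta_0)^\top z_i$, where
the regressor $z_i$ does not depend on $\theta$.
Hence one Gram matrix controls the criterion at all parameter values at once.
This simplifies the argument in three ways.
First, the rate follows directly from comparing the likelihood at the estimator
and at the truth, so the consistency stage disappears.
Second, one score expansion serves for both the rate and the limit law, and the
estimated likelihood is differentiated only once.
Third, one envelope with $2+\eta$ moments replaces all the ratio bounds.
Beyond It\^o calculus and elementary inequalities, we use only a martingale
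moment inequality, the martingale central limit theorem, and the ergodic theorem.

We also prove two points that the original argument leaves open.
The rate is stated in \citet{oh2021} without stationarity, but the lemmas behind
it assume stationarity and ergodicity. Our proof of the rate uses neither.
In addition, the original proof takes the nondegeneracy of the regressors for
granted.
We derive it from a condition on the daily shocks that is necessary for
identification.

Several ingredients are classical.
Comparing a criterion at its optimizer and at the truth is the basic inequality
of M-estimation \citep{geer2000}.
Using the smallest eigenvalue of a Gram matrix in place of stationarity is the
approach of \citet{lai1982}.
Its nonlinear least squares counterparts
\citep{wu1981,lai1994,skouras2000,jacob2010} are the closest earlier work in
method.
Subtracting two GARCH recursions is the usual way to prove identification, as in
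\citet{francq2004} and \citet{oh2021}, and we use it quantitatively.
Our one uniform law of large numbers is proved by the standard finite-net
argument \citep{andrews1992}.

Section \ref{sec-2} recalls the model and puts it in regression form.
Section \ref{sec-3} states the main theorem and its consequence for structural
break tests, and Section \ref{sec-4} concludes.
All proofs are in the Appendix.

\section{Contagion GARCH-It\^o models}\label{sec-2}

Let $0<\lambda_1<\tau<\tau+\lambda_2<1$, $\tau_1(i)=i$, and $\tau_2(i)=i+\tau$.
The $i$th trading session of market $l\in\{1,2\}$ is $[a,b]$, where
$a=\tau_l(i-1)$ and $b=a+\lambda_l$.
The following night $[b,a+1]$ contains session $i'=i+l-1$ of the other market
$l'=3-l$.

The model is driven by Brownian motions $B_l,W_l$ and Poisson processes
$\Lambda_l^\pm$ with intensities $I_l^\pm$.
The jump sizes $L_l^\pm$ are i.i.d., square integrable, and independent of these
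processes, and they are set to zero while market $l$ is closed.
As usual, the driving processes are adapted to a filtration $(\F_t)$, and their
joint increments are stationary and independent of the past.
Write $J_l^\pm(s,t)=\int_s^t(L^\pm_{lx})^2d\Lambda^\pm_{lx}$, and let $V_l(s,t)$
be the integral of $\sigma_l^2$ over the part of $[s,t]$ in which market $l$ is
open.

\begin{definition}[\citealp{oh2021}]\label{def-1}
The log-prices follow a contagion GARCH-It\^o model if
\[
dX_l(t)=\sigma_{lt}dB_{lt}+L^+_{lt}d\Lambda^+_{lt}+L^-_{lt}d\Lambda^-_{lt},
\]
where, for $t\in[a,b]$,
\begin{align}
\sigma_{lt}^2={}&\sigma_{la}^2
+\frac{t-a}{\lambda_l}\{\omega_{lH}+(\gamma_{lH}-1)\sigma_{la}^2\}
+\frac{\nu_{lH}}{\lambda_l^2}(b-t)(W_{lt}-W_{la})^2\notag\\
&+\lambda_l^{-1}\{\alpha_{lH}V_l(a,t)+\beta_{lH}^+J_l^+(a,t)
+\beta_{lH}^-J_l^-(a,t)\},\label{day}
\end{align}
and, for $t\in[b,a+1]$,
\begin{align}
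\sigma_{lt}^2={}&\sigma_{lb}^2
+\frac{t-b}{1-\lambda_l}\{\omega_{lL}+(\gamma_{lL}-1)\sigma_{lb}^2\}
+\frac{\alpha_{lL}}{1-\lambda_l}\Big(\int_b^t\sigma_{ls}dB_{ls}\Big)^2\notag\\
&+\lambda_{l'}^{-1}\{\alpha_{ll'}V_{l'}(b,t)+\beta_{ll'}^+J_{l'}^+(b,t)
+\beta_{ll'}^-J_{l'}^-(b,t)\}.\label{night}
\end{align}
\end{definition}

The drifts are zero, as in the estimation theory of \citet{oh2021}.
The daily risk factors are
\[
IV_{l,i}=V_l(a,b),\qquad IJ^\pm_{l,i}=J_l^\pm(a,b),\qquad
OV_{l,i}=\{X_l(a+1)-X_l(b)\}^2.
\]
Define the GARCH volatility $h_{l,i}=\psi_l+\varrho_l\sigma_{la}^2$, where
\begin{align*}
\varrho_l&=\int_0^1e^{\alpha_{lH}(1-s)}\{1+(\gamma_{lH}-1)s\}\,ds,\\
\psi_l&=\int_0^1e^{\alpha_{lH}(1-s)}s\,
\{\omega_{lH}+\beta^+_{lH}I_l^+E(L_l^+)^2+\beta^-_{lH}I_l^-E(L_l^-)^2
+\nu_{lH}(1-s)\}\,ds.
\end{align*}
We list the regressors in the order in which they become known:
\[
z_{l,i}=\Big(1,\ h_{l,i},\ \frac{IV_{l,i}}{\lambda_l},\
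\frac{IJ^+_{l,i}}{\lambda_l},\ \frac{IJ^-_{l,i}}{\lambda_l},\
\frac{IV_{l',i'}}{\lambda_{l'}},\ \frac{IJ^+_{l',i'}}{\lambda_{l'}},\
\frac{IJ^-_{l',i'}}{\lambda_{l'}},\ \frac{OV_{l,i}}{1-\lambda_l}\Big)^\top.
\]
The next result is Theorem 1 of \citet{oh2021} in the form that we need.
We reprove it in the Appendix.

\begin{theorem}\label{thm-1}
We have
\[
IV_{l,i}=\lambda_lh_{l,i}+D_{l,i}\quad\text{and}\quad
h_{l,i+1}=\theta_0^{(l)\top}z_{l,i},
\]
where $ED_{l,i}=0$, the shock
$\xi_{l,i}=\lambda_l^{-1}(D_{l,i},IJ^+_{l,i},IJ^-_{l,i})^\top$ is independent of
$\F_{\tau_l(i-1)}$ with a law free of $i$, and
\[
\theta_0^{(l)}=\big(\omega_l^g,\ \gamma_l,\
\varrho_l\gamma_{lL}\alpha_{lH},\ \varrho_l\gamma_{lL}\beta^+_{lH},\
\varrho_l\gamma_{lL}\beta^-_{lH},\ \varrho_l\alpha_{ll'},\
\varrho_l\beta^+_{ll'},\ \varrho_l\beta^-_{ll'},\ \varrho_l\alpha_{lL}\big)^\top
\]
with $\gamma_l=\gamma_{lL}\gamma_{lH}$ and
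$\omega_l^g=(1-\gamma_l)\psi_l+\varrho_l(\omega_{lL}+\gamma_{lL}\omega_{lH})$.
\end{theorem}

The target of inference is the GARCH parameter
$\theta_0^g=(\theta_0^{(1)},\theta_0^{(2)})\in\mathbb R^{18}$.

\section{Estimation procedure}\label{sec-3}

\subsection{The model setup}

The sample covers $n$ days.
Session $i$ of market $l$ contains $m_{l,i}$ noisy price observations, and $m$
is the average of these numbers.
From them one computes estimators $RV_{l,i}$ of $IV_{l,i}$ and $JV^\pm_{l,i}$ of
$IJ^\pm_{l,i}$, such as those of \citet{fan2007}.
The squared overnight returns are observed.
Let $\hat z_{l,i}$ be $z_{l,i}$ with each $IV$ and $IJ^\pm$ replaced by its
estimator.

For $\theta\in\mathbb R^9$ with second coordinate $\gamma$, define
\begin{equation}\label{rec}
h_{l,i+1}(\theta)=\gamma h_{l,i}(\theta)+\sum_{j\ne2}\theta_jz_{l,i,j},\qquad
\hat h_{l,i+1}(\theta)=\gamma\hat h_{l,i}(\theta)
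+\sum_{j\ne2}\theta_j\hat z_{l,i,j}.
\end{equation}
The first recursion starts from $h_{l,1}$, so $h_{l,i}(\theta_0^{(l)})=h_{l,i}$.
The second starts from any $\hat h_{l,1}$ that is free of $\theta$ and has a
bounded second moment.
This includes the convention of \citet{oh2021} that the initial value is given.

\subsection{Estimation of GARCH parameters}

For $\theta^g=(\theta^{(1)},\theta^{(2)})$, the quasi-likelihood is
\[
\hat L_{n,m}(\theta^g)=-\frac1{2n}\sum_{l=1}^2\sum_{i=1}^n
\Big\{\log\hat h_{l,i}(\theta^{(l)})
+\frac{RV_{l,i}/\lambda_l}{\hat h_{l,i}(\theta^{(l)})}\Big\}.
\]
The QMLE $\hat\theta^g$ is any measurable maximizer over the closure of the
parameter space $\Theta^g$.
A maximizer over $\Theta^g$ itself, when it exists, is a special case.
Below, $C$ denotes a constant that does not depend on $\theta$, $i$, $n$, or $m$.
We work under Assumption 1 of \citet{oh2021}, which we restate in our notation.

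\begin{assumption}\label{ass-1}
The following hold for $l=1,2$, all $i\ge1$, and all $t\ge0$.
\begin{enumerate}
\item[(a)] $\theta_0^g\in\Theta^g=\Theta\times\Theta$, where
$\Theta\subset\mathbb R^9$ is a bounded open box on which
$|\gamma|\le\bar\gamma<1$.
For some $c>0$, $h_{l,i}(\theta)>c$ and $\hat h_{l,i}(\theta)>c$ a.s.\ for all
$\theta\in\Theta$.
\item[(b)] The open-to-close returns, the close-to-open returns, and $D_{l,i}$
have fourth moments at most $C$.
\item[(c)] $E\sigma_{lt}^4\le C$, and $Eh_{l,i}^{2+\eta}\le C$ for some $\eta>0$.
\item[(d)] $C^{-1}m\le m_{l,i}\le Cm$, the intraday mesh is $O(m^{-1})$, and
$n^2/m\to0$.
\item[(e)] $E(RV_{l,i}-IV_{l,i})^2\le Cm^{-1/2}$ and
$E(JV^\pm_{l,i}-IJ^\pm_{l,i})^2\le Cm^{-1/2}$.
\item[(f)] The sequence
$(D_{l,i},IV_{l,i},OV_{l,i},IJ^+_{l,i},IJ^-_{l,i};\ l=1,2)$, $i\ge1$, is
stationary and ergodic.
\end{enumerate}
\end{assumption}

The model is understood to be nondegenerate, in the sense that
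\begin{equation}\label{nondeg}
\Cov(\xi_{1,1})\text{ and }\Cov(\xi_{2,1})\text{ are nonsingular.}
\end{equation}

\begin{remark}\label{rem-1}
The proof in \citet{oh2021} uses, without listing them as assumptions, that
$\theta_0^g\in\Theta^g$, that $\gamma>0$, and that the regressors are
nondegenerate.
Part (a) covers the first two, and \eqref{nondeg} is the weakest possible form
of the third.
Indeed, suppose that $\phi^\top\xi_{l,1}$ equals a constant $\phi_0$ for some
$\phi\ne0$.
Then $v=(-\phi_0,-\phi_1,\phi_1,\phi_2,\phi_3,0,0,0,0)^\top$ satisfies
$v^\top z_{l,i}=0$ for all $i$, so $h_{l,i}(\theta_0^{(l)}+tv)=h_{l,i}$ for all
$t$.
The recursion then does not identify the parameter, and the matrix $B$ below is
singular.
Condition \eqref{nondeg} holds, for example, if each market has $\nu_{lH}\ne0$
and two independent, nonzero jump components.
\end{remark}

Under Assumption \ref{ass-1}(f), the sequence $(z_{l,i})_{i\ge1}$ is stationary
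and ergodic, because $h_{l,i}=(IV_{l,i}-D_{l,i})/\lambda_l$.
We extend it to $i\in\mathbb Z$ and put
$\bar g_{l,i}=\sum_{k\ge1}\gamma_l^{k-1}z_{l,i-k}$.
This is the stationary version of the gradient of $h_{l,i}(\theta)$ at the true
parameter.
The main theorem, Theorem 2 of \citet{oh2021}, reads as follows.

\begin{theorem}\label{thm-2}
Suppose that the model is nondegenerate, and let $m,n\to\infty$.
Under Assumption \ref{ass-1}(a)--(e), without the condition $n^2/m\to0$,
\begin{equation}\label{rate}
\|\hat\theta^g-\theta_0^g\|_{\max}=O_p(m^{-1/4}+n^{-1/2}).
\end{equation}
Under all of Assumption \ref{ass-1},
\begin{equation}\label{normal}
\sqrt n(\hat\theta^g-\theta_0^g)\xrightarrow{d}N(0,B^{-1}AB^{-1}),
\end{equation}
where $A$ and $B$ are block diagonal, with blocks
\[
A^{(l)}=\frac{ED_{l,1}^2}{4\lambda_l^2}\,
E\big[\bar g_{l,1}\bar g_{l,1}^\top h_{l,1}^{-4}\big],\qquad
B^{(l)}=\frac12E\big[\bar g_{l,1}\bar g_{l,1}^\top h_{l,1}^{-2}\big],
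\qquad l=1,2.
\]
\end{theorem}

\begin{remark}
These are the matrices of \citet{oh2021}, since
$E[D_{l,1}^2\mid\F_0]=ED_{l,1}^2$ by Theorem \ref{thm-1} and each GARCH
volatility depends only on its own block of parameters.
The proof rests on two inequalities that hold on the whole parameter space: the
quadratic lower bound of Lemma \ref{lem-3} and the score expansion of Lemma
\ref{lem-4}.
Lemma \ref{lem-1} provides the envelopes for them, and Lemma \ref{lem-2}
verifies identification.
\end{remark}

\subsection{Hypothesis tests for a structural break}

The break tests of \citet{oh2021} compare the estimators $\hat\theta_1^g$ and
$\hat\theta_2^g$ from two consecutive periods of $n_1$ and $n_2$ days.
The underlying limit law, their Theorem 3, follows from the same argument.

\begin{theorem}\label{thm-3}
Suppose that the conditions for \eqref{normal} hold in period $k=1,2$, with true
parameter $\theta_k^g$ and matrices $A_k,B_k$.
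If $m,n_1\to\infty$ and $n_1/n_2\to r\in(0,\infty)$, then, with
$\delta=\theta_1^g-\theta_2^g$,
\[
\sqrt{n_1}(\hat\theta_1^g-\hat\theta_2^g-\delta)\xrightarrow{d}
N(0,\,B_1^{-1}A_1B_1^{-1}+rB_2^{-1}A_2B_2^{-1}).
\]
\end{theorem}

\section{Conclusions}\label{sec-4}

We derived the convergence rate and the asymptotic normality of the QMLE in the
contagion GARCH-It\^o model from one global quadratic bound and one score
expansion.
Stationarity is needed only for the limit distribution.
The continuous-time structure enters only through the regression form in Theorem
\ref{thm-1} and the Gram matrix bound in Lemma \ref{lem-2}.

\appendix
\section{Proofs}

We write $|\cdot|$ for the Euclidean norm of an array and $\|\cdot\|_p$ for the
$L_p$ norm.
We use two standard facts about martingale differences $d_k$.
\begin{enumerate}
\item[(M1)] If the $d_k$ are real and $1\le p\le2$, then
$E|\sum_kd_k|^p\le2\sum_kE|d_k|^p$ \citep[Theorem 2]{bahr1965}.
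Hence averages of martingale differences that are bounded in $L_p$ for some
$p>1$ tend to zero in $L_1$.
\item[(M2)] Suppose that row $n$ of an array consists of $O(n)$ vector
martingale differences, uniformly bounded in $L_p$ for some $p>2$.
If $n^{-1}$ times the sum of their conditional covariance matrices tends in
probability to a constant $\Sigma$, then
$n^{-1/2}\sum_kd_k\xrightarrow{d}N(0,\Sigma)$.
This is Corollary 3.1 of \citet{hall1980} for a constant limit, combined with
the Cram\'er--Wold device.
\end{enumerate}
We fix a market $l$ and omit this index whenever possible.

\subsection{Proof of Theorem \ref{thm-1}}

\textbf{Proof of Theorem \ref{thm-1}.}
For $s\in[0,1]$, put $t=a+\lambda s$ and $Y(s)=V(a,t)/\lambda$.
Then \eqref{day} is the linear differential equation
$Y'(s)=\alpha_HY(s)+\{1+(\gamma_H-1)s\}\sigma_a^2+F(s)$ a.e., with $Y(0)=0$ and
\[
F(s)=\omega_Hs+\lambda^{-1}\{\beta_H^+J^+(a,t)+\beta_H^-J^-(a,t)
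+\nu_H(1-s)(W_t-W_a)^2\}.
\]
Therefore,
\[
IV_i/\lambda=Y(1)=\varrho\sigma_a^2+\int_0^1e^{\alpha_H(1-s)}F(s)\,ds.
\]
The last integral has mean $\psi$.
Like $IJ_i^\pm$, it is a fixed function of the increments of the driving
processes on $[a,b]$.
This proves the claims about $D_i$ and $\xi_i$.
Next, \eqref{day} at $t=b$ and \eqref{night} at $t=a+1$ give
\begin{align*}
\sigma_b^2&=\omega_H+\gamma_H\sigma_a^2+\alpha_Hz_{i,3}+\beta_H^+z_{i,4}
+\beta_H^-z_{i,5},\\
\sigma_{a+1}^2&=\omega_L+\gamma_L\sigma_b^2+\alpha_{ll'}z_{i,6}
+\beta_{ll'}^+z_{i,7}+\beta_{ll'}^-z_{i,8}+\alpha_Lz_{i,9}.
\end{align*}
Substituting these into $h_{i+1}=\psi+\varrho\sigma_{a+1}^2$ and using
$\varrho\sigma_a^2=h_i-\psi$ yields $h_{i+1}=\theta_0^\top z_i$.
$\blacksquare$

\subsection{Proof of Theorem \ref{thm-2}}

The four lemmas below use only the conditions for \eqref{rate}.
We may take $\eta\le1$.
Let $\G_i=\F_{\tau_l(i)}$, $y_i=IV_i/\lambda$, $\hat y_i=RV_i/\lambda$, and
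$\varepsilon_i=y_i-h_i=D_i/\lambda$.
Then $z_i$ and $h_{i+1}$ are $\G_i$-measurable, while $\varepsilon_i$ is
centered, bounded in $L_4$, and independent of $\G_{i-1}$.
Throughout, $\theta$ ranges over the compact convex set $\bar\Theta$, on which
$h_i(\theta),\hat h_i(\theta)\ge c$ by continuity.
We write $u=\theta-\theta_0$, and $\gamma_0$ is the true value of $\gamma$.

By \eqref{rec}, the fitting error $\Delta_i=h_i(\theta)-h_i$ satisfies
$\Delta_1=0$ and
\begin{equation}\label{key}
\Delta_{i+1}-\gamma\Delta_i=u^\top z_i,\qquad\text{so that}\qquad
\Delta_i=u^\top g_i(\gamma),\quad
g_i(\gamma)=\sum_{k=1}^{i-1}\gamma^{k-1}z_{i-k}.
\end{equation}
In particular, $g_i:=g_i(\gamma_0)$ equals $\nabla h_i(\theta_0)$.
Put $w_i(\theta)=\nabla h_i(\theta)/h_i(\theta)^2$ and
$\hat w_i(\theta)=\nabla\hat h_i(\theta)/\hat h_i(\theta)^2$.
The observed criterion and its noise-free version are
\[
\hat Q_n(\theta)=\avg\Big\{\log\hat h_i(\theta)
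+\frac{\hat y_i}{\hat h_i(\theta)}\Big\},\qquad
K_n(\theta)=\avg\Big\{\log h_i(\theta)+\frac{h_i}{h_i(\theta)}\Big\}.
\]
For $U_n\in[0,\infty]$, the notation $U_n=O_p(1)$ means
$\lim_{x\to\infty}\limsup_nP(U_n>x)=0$.

\begin{lemma}\label{lem-1}
\begin{enumerate}
\item[(a)] $\|z_i\|_{2+\eta}\le C$.
\item[(b)] There are $\G_{i-1}$-measurable $H_i\ge1$ with
$\|H_i\|_{2+\eta}\le C$ such that
$h_i(\theta)+|g_i(\gamma)|+|w_i(\theta)|\le CH_i$.
Moreover, both $f_i(\theta)=\nabla w_i(\theta)$ and
$f_i(\theta)=w_i(\theta)g_i(\gamma)^\top$ satisfy
\[
|f_i(\theta)|\le CH_i^2,\qquad
|f_i(\theta)-f_i(\theta')|\le CH_i^{2+\eta}|\theta-\theta'|^\eta.
\]
\item[(c)] There are $e_i\ge0$ with $\|e_i\|_2\le C(m^{-1/4}+q^i)$, for some
$q\in(0,1)$, such that
\[
|\hat y_i-y_i|+|\hat h_i(\theta)-h_i(\theta)|\le Ce_i,\qquad
|\hat w_i(\theta)-w_i(\theta)|\le C\{e_i+H_i(1\wedge e_i)\}.
\]
\end{enumerate}
\end{lemma}

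\textbf{Proof of Lemma \ref{lem-1}.}
For (a), choose $t_0>0$ so that any one coordinate of $\theta_0$ can be moved by
$\pm t_0$ within $\Theta$.
By \eqref{key}, moving coordinate $j\ne2$ changes $h_i$ to $h_i\pm t_0g_{i,j}$,
and both values are positive.
Hence
\begin{equation}\label{positive}
t_0|g_{i,j}|\le h_i,\qquad j\ne2.
\end{equation}
Since $z_i=g_{i+1}-\gamma_0g_i$ and $z_{i,2}=h_i$, we get
$|z_i|\le C(h_i+h_{i+1})$, and Assumption \ref{ass-1}(c) applies.

For (b), fix $q\in(\bar\gamma,1)$ and let
$H_i=1+h_i+\sum_{k=1}^{i-1}q^k|z_{i-k}|$, which is bounded in $L_{2+\eta}$ by (a).
The function $\gamma^{k-1}$ and its first three derivatives are bounded by $Cq^k$.
By \eqref{key}, $g_i(\gamma)$, $h_i(\theta)$, and their first three derivatives
are then bounded by $CH_i$.
As $h_i(\theta)\ge c$, it follows that $|w_i|\le CH_i$, $|f_i|\le CH_i^2$, and
$|\nabla f_i|\le CH_i^3$.
Thus $|f_i(\theta)-f_i(\theta')|\le CH_i^2\min\{1,H_i|\theta-\theta'|\}$, and we
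conclude by $1\wedge x\le x^\eta$.

For (c), let
\[
e_i=|\hat y_i-y_i|+q^i|\hat h_1-h_1|+\sum_{k=1}^{i-1}q^k|\hat z_{i-k}-z_{i-k}|.
\]
Assumption \ref{ass-1}(e) gives the $L_2$ bound.
By \eqref{rec},
\[
\hat h_i(\theta)-h_i(\theta)=\gamma^{i-1}(\hat h_1-h_1)
+\sum_{k=1}^{i-1}\gamma^{k-1}\theta^\top(\hat z_{i-k}-z_{i-k}),
\]
so this difference and its gradient are bounded by $Ce_i$.
The bound on $\hat w_i-w_i$ follows because $x^{-2}$ is bounded and Lipschitz on
$[c,\infty)$.
$\blacksquare$

\begin{lemma}\label{lem-2}
The smallest eigenvalue $\mu_n$ of $\Gamma_n=n^{-1}\sum_{i=2}^{n-1}z_iz_i^\top$
satisfies $1/\mu_n=O_p(1)$.
\end{lemma}

\textbf{Proof of Lemma \ref{lem-2}.}
The compound Poisson variable $z_{i,4}$ is independent of $\G_{i-1}$.
It has an atom at zero, and it is unbounded because it is nonconstant by
\eqref{nondeg}.
By \eqref{positive}, $h_{i+1}\ge t_0|z_{i,4}+\gamma_0g_{i,4}|$, where $g_{i,4}$
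is $\G_{i-1}$-measurable.
Treating the cases $t_0|\gamma_0g_{i,4}|>x$ and $t_0|\gamma_0g_{i,4}|\le x$
separately, we obtain, for every $x>0$,
\begin{equation}\label{tail}
P(h_{i+1}>x\mid\G_{i-1})\ge
\min\{P(z_{1,4}=0),\,P(z_{1,4}>2x/t_0)\}>0.
\end{equation}

Say that $v\in\mathbb R^9$ has order $j$ if $v_j=1$ and $v_k=0$ for $k>j$.
We claim that
\begin{equation}\label{var}
\Var(v^\top z_i\mid\G_{i-1})\ge C^{-1}
\quad\text{for all $v$ of order $j\ge3$.}
\end{equation}
For $j=3,4,5$, the variable $v^\top z_i$ is $(v_3,v_4,v_5)\xi_{l,i}$ plus a
$\G_{i-1}$-measurable term, so \eqref{nondeg} gives \eqref{var}.
For $j=6,7,8$, it is $(v_6,v_7,v_8)\xi_{l',i'}$ plus a term known when the other
market opens, so \eqref{nondeg} and the law of total variance give \eqref{var}.

For $j=9$, let $s$ be the closing time of session $i'$ of the other market, and
let $T=\tau_l(i)$.
Then $T-s$ is a positive constant, and the first eight coordinates of $z_i$ are
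$\F_s$-measurable.
Put $R_t=X(t)-X(b)$, so that $OV_i=R_T^2$.
On $[s,T]$, equation \eqref{night} reads $\sigma_t^2=f(t)+\chi R_t^2$, where
$\chi$ is a constant and $f$ is affine with $\F_s$-measurable coefficients.
Hence
\[
d\{e^{\chi(T-t)}R_t^2\}=e^{\chi(T-t)}\{f(t)\,dt+2R_t\sigma_t\,dB_t\}.
\]
Write $E_s=E[\,\cdot\mid\F_s]$ and $\varphi(t)=E_s\sigma_t^2\ge0$.
The It\^o isometry, It\^o's formula for $R^4$, and the inequality
$E_sR_T^4\ge(E_sR_T^2)^2=(R_s^2+\int_s^T\varphi)^2$ give, in turn,
\[
C\Var(R_T^2\mid\F_s)\ge6E_s\int_s^TR_t^2\sigma_t^2\,dt
=E_sR_T^4-R_s^4\ge\Big(\int_s^T\varphi\Big)^2.
\]
Assumption \ref{ass-1}(b) and (c) supply the required integrability.
Since $\varphi(t)=f(t)+\chi R_s^2+\chi\int_s^t\varphi$, the function $\varphi$
lies in the two-dimensional space of solutions of $\varphi''=\chi\varphi'$.
All norms on this space are equivalent, so $\varphi(T)\le C\int_s^T\varphi$.
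The law of total variance and Jensen's inequality now give
$C\Var(v^\top z_i\mid\G_{i-1})\ge(E[\sigma_T^2\mid\G_{i-1}])^2$.
The right side is at least a positive constant, by
$h_{i+1}=\psi+\varrho\sigma_T^2$ and \eqref{tail} with $x=|\psi|+1$.
This proves \eqref{var}.

By \eqref{tail}, $h_{i+1}=\theta_0^\top z_i$ is not $\G_{i-1}$-measurable.
So $\theta_0$ is a nonzero multiple of a vector of order at least $3$, and
\eqref{var} gives $\Var(h_i\mid\G_{i-2})\ge C^{-1}$ for $i\ge2$.
This handles order $2$, and $v^\top z_i=1$ for order $1$.
Thus $E[(v^\top z_i)^2\mid\G_{i-2}]\ge C^{-1}$ for vectors of every order.
For $\bar\Gamma_n=n^{-1}\sum_{i=2}^{n-1}E[z_iz_i^\top\mid\G_{i-2}]$ and $n\ge3$,
Gram--Schmidt orthogonalization yields
\[
\det\bar\Gamma_n=\prod_{j=1}^9
\min\{v^\top\bar\Gamma_nv:\ v\text{ has order }j\}\ge C^{-1}.
\]
By Lemma \ref{lem-1}(a) and (M1), applied to even and odd $i$ separately,
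$\Gamma_n-\bar\Gamma_n=o_p(1)$.
Both matrices are $O_p(1)$, so $\det\Gamma_n\ge C^{-1}-o_p(1)$.
The lemma follows from $\mu_n\ge\det\Gamma_n/(\tr\Gamma_n)^8$.
$\blacksquare$

\begin{lemma}\label{lem-3}
There are $\pi_n\ge0$ with $1/\pi_n=O_p(1)$ such that
\[
K_n(\theta)-K_n(\theta_0)\ge\pi_n|u|^2\quad\text{for all }\theta\in\bar\Theta.
\]
\end{lemma}

\textbf{Proof of Lemma \ref{lem-3}.}
Since $h_i$ and $h_i(\theta)$ lie in $[c,CH_i]$,
\[
K_n(\theta)-K_n(\theta_0)=\avg\int_{h_i}^{h_i(\theta)}\frac{x-h_i}{x^2}\,dx
\ge\frac1{Cn}\sum_{i=1}^n\frac{\Delta_i^2}{H_i^2}.
\]
Let $\bar H_n=n^{-1}\sum_{i=1}^nH_i^{2+\eta}=O_p(1)$, and let $M>0$.
If $H_i\le M$, then $\Delta_i^2\le M^2\Delta_i^2/H_i^2$.
Otherwise, $\Delta_i^2\le CH_i^2|u|^2\le CM^{-\eta}H_i^{2+\eta}|u|^2$.
Hence, by \eqref{key},
\begin{align*}
\mu_n|u|^2\le\frac1n\sum_{i=2}^{n-1}(\Delta_{i+1}-\gamma\Delta_i)^2
&\le\frac4n\sum_{i=1}^n\Delta_i^2\\
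&\le CM^2\{K_n(\theta)-K_n(\theta_0)\}+CM^{-\eta}\bar H_n|u|^2.
\end{align*}
This holds pathwise for every $M$.
When $\mu_n>0$, choose $M=(2C\bar H_n/\mu_n)^{1/\eta}$, so that the last term is
$\mu_n|u|^2/2$, and put $\pi_n=\mu_n/(2CM^2)$.
Otherwise put $\pi_n=0$.
Lemma \ref{lem-2} gives $1/\pi_n=O_p(1)$.
$\blacksquare$

\begin{lemma}\label{lem-4}
Let $S_n=n^{-1}\sum_{i=1}^n\varepsilon_iw_i(\theta_0)$.
There are $r_n=O_p(m^{-1/4}+n^{-1})$ and $\zeta_n=o_p(1)$ such that
\[
|\nabla\hat Q_n(\theta)-\nabla K_n(\theta)+S_n|\le r_n+\zeta_n|u|
\quad\text{for all }\theta\in\bar\Theta.
\]
\end{lemma}

\textbf{Proof of Lemma \ref{lem-4}.}
We have $\nabla K_n(\theta)=n^{-1}\sum_i\Delta_iw_i(\theta)$ and
$h_i(\theta)-y_i=\Delta_i-\varepsilon_i$.
So the vector to be bounded is
\[
\avg\Big[\{\hat h_i(\theta)-\hat y_i\}\hat w_i(\theta)
-\{h_i(\theta)-y_i\}w_i(\theta)\Big]
-\avg\varepsilon_i\{w_i(\theta)-w_i(\theta_0)\}.
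\]
By Lemma \ref{lem-1}, the $i$th term of the first sum has norm at most
\begin{align*}
&Ce_i(H_i+e_i)+C(|\varepsilon_i|+H_i|u|)\{e_i+H_i(1\wedge e_i)\}\\
&\qquad\le Ce_i(e_i+H_i+|\varepsilon_i|H_i)+CH_i^2(1\wedge e_i)|u|.
\end{align*}
Let $r_n$ be the average of the first term on the right.
Independence gives $\|\varepsilon_iH_i\|_2\le C$, so the Cauchy--Schwarz
inequality yields $Er_n\le Cn^{-1}\sum_i\|e_i\|_2\le C(m^{-1/4}+n^{-1})$.
Also, $E[H_i^2(1\wedge e_i)]\le M^2Ee_i+CM^{-\eta}$ for every $M>0$, so the
average of $H_i^2(1\wedge e_i)$ is $o_p(1)$.

The second average has norm at most $|u|\sup_\theta|N_n(\theta)|$, where
$N_n(\theta)=n^{-1}\sum_i\varepsilon_i\nabla w_i(\theta)$.
For a finite $x$-net $\mathcal N$ of $\bar\Theta$, Lemma \ref{lem-1}(b) and
$E[|\varepsilon_i|H_i^{2+\eta}]\le C$ give
\[
E\sup_\theta|N_n(\theta)|\le\sum_{\theta\in\mathcal N}E|N_n(\theta)|+Cx^\eta.
\]
Each $N_n(\theta)$ is an average of martingale differences bounded in
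$L_{1+\eta/2}$, so the sum tends to zero by (M1).
Since $x>0$ is arbitrary, $\sup_\theta|N_n(\theta)|=o_p(1)$.
$\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm-2}.}
The likelihood separates over the two markets, so the $l$th block $\hat\theta$
of $\hat\theta^g$ minimizes $\hat Q_n$ on $\bar\Theta$.
Put $\hat u=\hat\theta-\theta_0$.
By Lemma \ref{lem-3}, the inequality $\hat Q_n(\hat\theta)\le\hat Q_n(\theta_0)$,
and the mean value theorem with Lemma \ref{lem-4},
\[
\pi_n|\hat u|^2\le(K_n-\hat Q_n)(\hat\theta)-(K_n-\hat Q_n)(\theta_0)
\le(|S_n|+r_n+\zeta_n|\hat u|)\,|\hat u|.
\]
With probability tending to one, $\zeta_n<\pi_n/2$, and then
$|\hat u|\le2(|S_n|+r_n)/\pi_n$.
The terms of $S_n$ are orthogonal and bounded in $L_2$, so $E|S_n|^2\le C/n$.
This proves \eqref{rate}.

Now suppose that all of Assumption \ref{ass-1} holds.
Then $r_n=o_p(n^{-1/2})$ and $\hat u=O_p(n^{-1/2})$.
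With probability tending to one, $\hat\theta$ is an interior point and
$\nabla\hat Q_n(\hat\theta)=0$.
By \eqref{key} and Lemma \ref{lem-4},
\begin{equation}\label{foc}
\Big\{\avg w_i(\hat\theta)g_i(\hat\gamma)^\top\Big\}\hat u
=\nabla K_n(\hat\theta)=S_n+o_p(n^{-1/2}).
\end{equation}
By Lemma \ref{lem-1}(b), the matrix in braces differs from
$n^{-1}\sum_ig_ig_i^\top h_i^{-2}$ by at most $C\bar H_n|\hat u|^\eta=o_p(1)$.
Since $\|g_i-\bar g_i\|_2\le Cq^i$ and $h_i\ge c$, the ergodic theorem gives
\begin{equation}\label{erg}
\avg g_ig_i^\top h_i^{-k}\xrightarrow{p}E[\bar g_1\bar g_1^\top h_1^{-k}],
\qquad k=2,4.
\end{equation}
Thus the matrix in \eqref{foc} tends to $2B^{(l)}$ in probability.
This limit is nonsingular.
Indeed, $v^\top B^{(l)}v=0$ implies
$v^\top z_i=v^\top(\bar g_{i+1}-\gamma_0\bar g_i)=0$ a.s.\ for all $i$, and
Lemma \ref{lem-2} then forces $v=0$.

Let $d_{l,i}\in\mathbb R^{18}$ have $l$th block
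$\varepsilon_{l,i}g_{l,i}/(2h_{l,i}^2)$ and other block zero.
Solving \eqref{foc} for both markets, we obtain
\begin{equation}\label{linear}
\sqrt n(\hat\theta^g-\theta_0^g)
=B^{-1}\frac1{\sqrt n}\sum_{i=1}^n(d_{1,i}+d_{2,i})+o_p(1).
\end{equation}
The sessions do not overlap, so $d_{1,1},d_{2,1},d_{1,2},d_{2,2},\dots$ are
martingale differences for the filtration taken at the successive opening times.
They are bounded in $L_{2+\eta}$, because $\varepsilon_{l,i}$ is independent of
$(g_{l,i},h_{l,i})$.
By \eqref{erg} with $k=4$, $n^{-1}$ times the sum of their conditional
covariance matrices tends to $A$.
Now (M2) gives \eqref{normal}.
$\blacksquare$

\subsection{Proof of Theorem \ref{thm-3}}

\textbf{Proof of Theorem \ref{thm-3}.}
Applying \eqref{linear} to each period gives
\[
\sqrt{n_1}(\hat\theta_1^g-\hat\theta_2^g-\delta)
=\frac1{\sqrt{n_1}}\Big\{\sum_{\text{period }1}B_1^{-1}d_{l,i}
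-\frac{n_1}{n_2}\sum_{\text{period }2}B_2^{-1}d_{l,i}\Big\}+o_p(1).
\]
In chronological order, the $2(n_1+n_2)$ summands are martingale differences
bounded in $L_{2+\eta}$.
By \eqref{erg}, $n_1^{-1}$ times the sum of their conditional covariance
matrices tends to $B_1^{-1}A_1B_1^{-1}+rB_2^{-1}A_2B_2^{-1}$.
The result follows from (M2).
$\blacksquare$

\end{document}
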